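# Gradient Convergence and Local Minimizers for Stochastic Gradient Descent on Weakly Concave Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In clustering, mixed regression, phase retrieval and many other learning problems, the loss is a minimum of smooth functions. Such a loss is weakly concave: it keeps the quadratic upper bound of a smooth function, but its gradient may jump. The classical theorem that gradients tend to zero along stochastic gradient descent (SGD) requires a continuous gradient. Its nonsmooth substitutes give Clarke stationarity, which even sharp local maxima satisfy. We prove that continuity is unnecessary. For nonnegative weakly concave losses on a Hilbert space and nonincreasing Robbins–Monro step sizes, the gradient at the last iterate tends to zero almost surely. No bound on iterates or gradients and no lower bound on the noise is assumed. Unlike in the smooth case, the Robbins–Monro conditions alone do not suffice under martingale noise. In finite dimension, we also show that SGD with nondegenerate noise converges to a strict local minimizer of a generic coercive weakly concave objective, with no definability or Clarke regularity assumption.

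## I. Introduction

Stochastic gradient descent is routinely applied to losses that contain a discrete choice, such as the nearest center, the best regression line, a missing sign or the best matching of predictions to labels. Each iteration makes the best choice for one example and takes a gradient step with that choice fixed. The objective has downward kinks where the best choice changes, and many points on these kinks are critical in the sense of Clarke although the objective falls away from them at a linear rate.

For smooth objectives, two results describe the long-run behavior of SGD. The gradients at the iterates tend to zero [1]–[3], and nondegenerate noise prevents convergence to strict saddle points [4], [5]. Neither result applies at a kink. For nonsmooth functions definable in an o-minimal structure, the limit points of bounded runs are Clarke critical [6]. Generic convergence to local minimizers is known if the function is also weakly convex or Clarke regular [7], [8] (see also [9]). A downward kink violates these regularity conditions, and an expected loss need not be definable. To our knowledge, two questions have therefore remained open. Does the quadratic upper bound alone force the gradients to tend to zero? Does SGD generically find a local minimizer under this bound, for an arbitrary data distribution?

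We answer both questions positively for standard decreasing step sizes. The main tool is a persistence lemma: a single large gradient is followed, with probability bounded below, by a fixed amount of descent, however small the current step size is. This replaces continuity of the gradient in the classical argument. We also show by an example that a condition on the growth of the step sizes is needed. Finally, we combine gradient convergence with a Lyapunov argument to exclude saddle points, including those with infinitely negative curvature.

## II. Problem Formulation and Main Results

Let $\mathcal H$ be a separable real Hilbert space and $L>0$. A function $\phi:\mathcal H\to\mathbb R$ is *$L$-weakly concave* if for every $w$ there is a vector $g$ such that
$$\phi(v)\le\phi(w)+\langle g,v-w\rangle+\tfrac L2\|v-w\|^2,\qquad\forall v\in\mathcal H.\tag{1}$$
Equivalently, $\frac L2\|\cdot\|^2-\phi$ is convex and continuous. We write $\partial\phi(w)$ for the set of such $g$ and call $w$ *critical* if $0\in\partial\phi(w)$.

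In $\mathbb R^d$ we use the following standard facts [10]. The map $\partial\phi$ is the Clarke subdifferential. It is locally bounded and has convex values and a closed graph. The function $\phi$ is differentiable almost everywhere, and $\partial\phi(w)=\{\nabla\phi(w)\}$ wherever it is differentiable.

The main example is
$$f(w,z)=\min_{j\in\mathcal J}\ell_j(w,z),\tag{2}$$
where each $\ell_j(\cdot,z)\ge0$ has an $L$-Lipschitz gradient. The gradient of any minimizing piece satisfies (1). This covers $k$-means and capped smooth losses. For bounded features it also covers mixed linear regression, $\min_j(y-\langle w^{(j)},x\rangle)^2$, and phase retrieval, $(|\langle w,x\rangle|-|y|)^2$.

We study the iteration
$$w_{t+1}=w_t-\eta_tG_t,\qquad g_t:=\mathbb E_t[G_t].\tag{3}$$
Here $(w_t)$ is adapted to a filtration $(\mathcal F_t)$, we write $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_t]$, and the step sizes $\eta_t>0$ are deterministic.

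**Assumption 1.** The objective $F\ge0$ is $L$-weakly concave and $\mathbb E F(w_1)<\infty$. There is a constant $B$ such that, for all $t$,
$$g_t\in\partial F(w_t),\qquad\mathbb E_t\|G_t\|^2\le B\,(1+F(w_t)).$$

For SGD on nonnegative losses this holds automatically. The reason is the self-bounding inequality [11], which was used in [2] to remove bounded-gradient assumptions and which needs only (1).

**Lemma 1.** *Let every $f(\cdot,z)\ge0$ be $L$-weakly concave, and let $G(w,z)\in\partial f(w,z)$, with $f$ and $G$ measurable. Then*
$$\|G(w,z)\|^2\le2Lf(w,z),\qquad f(w,z)\le2f(0,z)+L\|w\|^2.\tag{4}$$
*Suppose also that $\mathbb E_zf(0,z)<\infty$, that $\mathbb E\|w_1\|^2<\infty$, and that the examples $z_t$ are i.i.d. and independent of $w_1$. Then $F=\mathbb E_zf(\cdot,z)$ and $G_t=G(w_t,z_t)$ satisfy Assumption 1.*

### A. General weakly concave objective functions

Our condition on the step sizes holds for every nonincreasing Robbins–Monro sequence, including $\eta_t=\eta_1t^{-\theta}$ with $\theta\in(1/2,1]$.

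**Assumption 2.** We have $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. There is $\kappa\ge1$ such that $\eta_t\le\kappa\eta_n$ whenever $t\ge n$.

Part (a) of the next theorem is standard, and Part (b) is our first main result. Part (c) shows that, after a random initialization, the conclusion concerns ordinary gradients.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(a) Almost surely (a.s.), $F(w_t)$ has a finite limit, $\sum_t\eta_t\|g_t\|^2<\infty$ and $w_{t+1}-w_t\to0$.*

*(b) $\|g_t\|\to0$ a.s., and $\mathbb E\|g_t\|\to0$.*

*(c) In the setting of Lemma 1, let $\mathcal H=\mathbb R^d$, let $w_1$ have a density, and let $\eta_tL<1$ for all $t$. Then a.s. $F$ is differentiable at every iterate and $\nabla F(w_t)\to0$.*

**Remark 1.** A point is Clarke critical if zero is a *convex combination* of limits of nearby gradients. Under Part (c), zero is itself such a limit at every accumulation point of SGD. Thus SGD cannot accumulate at any point near which the gradients stay away from zero, such as the critical point $0$ of $(|w|-1)^2$. This holds simultaneously for all such points, and even in the absence of noise.

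For Lipschitz gradients, the two summability conditions in Assumption 2 suffice [1]. They do not suffice here.

**Proposition 3.** *Let $F(w)=\frac12\min\{w^2+1,(w-1)^2\}$ on $\mathbb R$. There is an iteration (3) satisfying Assumption 1, with $|G_t-g_t|\le2$, $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$, such that $\limsup_t|g_t|\ge1$ with probability at least $3/4$.*

### B. Objective functions with nondegenerate critical points

Gradient convergence does not imply local minimality. For the function in Proposition 3, noiseless steps $\eta_t<1$ from $w_1<0$ converge to $0$, which is not a local minimizer. We now show that this behavior is exceptional. In this subsection $\mathcal H=\mathbb R^d$.

We call a critical point $w^*$ *nondegenerate* if there is a symmetric matrix $M$ with the following property. For every $\varepsilon>0$ there is $r>0$ such that
$$\|w-w^*-Mg\|\le\varepsilon\|g\|\quad\text{whenever }g\in\partial F(w),\ \|w-w^*\|\le r,\ \|g\|\le r.\tag{5}$$
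For a $C^2$ function, this says that the Hessian is invertible, with inverse $M$. In general $M$ may be singular. For example, $M=0$ at the kink of $(|w|-1)^2$. Taking $g=0$ in (5) shows that a nondegenerate critical point is isolated among critical points.

**Assumption 3.** We have $t\eta_t\to\infty$. For every $R$ there are $c_R,C_R>0$ such that $\mathbb E_t[G_tG_t^\top]\succeq c_RI$ and $\mathbb E_t\|G_t\|^4\le C_R$ whenever $\|w_t\|\le R$.

**Theorem 4.** *Let $F:\mathbb R^d\to\mathbb R$ be weakly concave.*

*(a) For Lebesgue-almost every $v$, all critical points of $F-\langle v,\cdot\rangle$ are nondegenerate.*

*(b) Let $w^*$ be a nondegenerate critical point of $F$. If $M$ is positive definite, then*
$$F(w^*+u)=F(w^*)+\tfrac12\langle M^{-1}u,u\rangle+o(\|u\|^2).$$
*If $M$ is not positive definite and Assumptions 1–3 hold, then $\mathbb P(w_t\to w^*)=0$.*

*(c) Let Assumptions 1–3 hold. If $F$ has bounded sublevel sets and only nondegenerate critical points, then $w_t$ converges a.s. to a strict local minimizer of $F$.*

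Weight decay toward a generic point supplies both conditions on $F$ in Part (c).

**Corollary 5.** *In the setting of Lemma 1, fix $\lambda>0$ and let $F_v=F+\frac\lambda2\|\cdot-v\|^2$. Run (3) with*
$$G_t=G(w_t,z_t)+\lambda(w_t-v)+\gamma\zeta_t,$$
*where the $\zeta_t$ are fresh independent standard Gaussian vectors. For almost every $v$, the iterates converge a.s. to a strict local minimizer of $F_v$ in each of the following cases.*

*(a) $\mathbb E_zf(0,z)^2<\infty$, $\gamma>0$, and $\eta_t=\eta_1t^{-\theta}$ with $\theta\in(1/2,1)$.*

*(b) The data distribution has finite support, $f$ has the form (2) with finitely many convex pieces, $G$ is the gradient of a minimizing piece, $\gamma=0$, and Assumption 2 holds.*

**Remark 2.** Case (a) places only a moment condition on the data, so the kinks of $F$ may be dense. The constants $\lambda$ and $\gamma$ can be arbitrarily small. Case (b) needs no injected noise and allows any starting point and any fixed tie-breaking rule.

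## III. Related Work and Discussions

Bertsekas and Tsitsiklis [1] proved almost sure gradient convergence for Lipschitz gradients without assuming bounded iterates. Lei et al. [2] obtained convergence of the risk for nonnegative losses with Hölder gradients, and convergence of the expected gradient norm for Lipschitz gradients. Our Lemma 1 and Theorem 2(a) follow their argument. Patel and Zhang [3] proved almost sure and $L^1$ gradient convergence under Hölder continuity. The framework of Li and Milzarek [12] covers nonsmooth problems through a Lipschitz measure of stationarity. In these works, continuity turns convergence along a subsequence into full convergence. Theorem 2(b) removes continuity, at the price of the growth condition in Assumption 2.

For definable nonsmooth functions, Davis et al. [6] proved Clarke criticality of limit points. Bianchi, Hachem and Schechtman [7] and Davis, Drusvyatskiy and Jiang [8] proved generic convergence to local minimizers in the weakly convex and Clarke regular definable cases, respectively. A preprint of Schechtman [9] identified the sharply repulsive critical points that arise without weak convexity. It studied their avoidance for definable functions under a density-type condition on the noise. Theorem 2(c) needs neither definability nor a nondegeneracy condition on the noise. Theorem 4 uses no stratification and no stable or active manifold. It appears to be new even for functions that merely have a Lipschitz gradient, since [4], [5] require more differentiability. In deterministic optimization, spurious critical points can also be avoided by modified algorithms that examine nearly active pieces [13].

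For online $k$-means, Dasgupta, Mahajan and So [14] proved convergence to the stationary set for densities with bounded support. They allow center-specific learning rates, which we do not consider. Like them, we show that a large gradient has a fixed chance of producing a fixed amount of descent. They derive this from continuity of the gradient, which fails when the data have atoms.

Several of our tools are classical. Generic linear perturbations are studied for semialgebraic functions in [15]. The parametrization in the proof of Theorem 4(a) is Minty's, and its use for second derivatives is developed in [16]. The plan of first leaving the noise scale and then never returning is due to Pemantle [4]. Absolute continuity of SGD iterates is used to avoid points of nondifferentiability in [17]. The new ingredients are Lemma 8 and the Lyapunov argument for Theorem 4(b).

## IV. Proofs

### A. Proof of Theorem 2

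We first prove Lemma 1 and recall two martingale results.

*Proof of Lemma 1.* Taking $v=w-G(w,z)/L$ in (1) gives $0\le f(w,z)-\|G(w,z)\|^2/(2L)$. Applying (1) at the origin then gives
$$f(w,z)\le f(0,z)+\sqrt{2Lf(0,z)}\,\|w\|+\tfrac L2\|w\|^2\le2f(0,z)+L\|w\|^2.$$
Hence $f(w,\cdot)$ and $G(w,\cdot)$ are integrable and $\mathbb EF(w_1)<\infty$. Averaging (1) over $z$ shows that $\mathbb E_zG(w,z)\in\partial F(w)$, and (4) gives the moment bound with $B=2L$. ∎

**Lemma 6** (Robbins–Siegmund [18]). *Let $X_t,Y_t\ge0$ be adapted, with $\mathbb E_tX_{t+1}\le(1+a_t)X_t-Y_t$, where $a_t\ge0$ and $\sum_ta_t<\infty$. Then a.s. $X_t$ has a finite limit and $\sum_tY_t<\infty$.*

**Lemma 7** (Dubins–Savage [19]). *Let $X_s$ be real martingale differences with conditional variances $V_s$. For all $\alpha,\beta>0$,*
$$\mathbb P\Big(\exists t:\ \sum_{s\le t}X_s\ge\alpha\sum_{s\le t}V_s+\beta\Big)\le\frac1{1+\alpha\beta}.$$
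*The same bound holds conditionally on the initial $\sigma$-field.*

The next lemma is the core of the paper. By weak concavity, the current slope is at least the descent achieved since time $n$ divided by the distance from $w_n$, up to a curvature term. We show that, with probability bounded below, this distance grows no faster than the descent.

**Lemma 8** (Persistence). *Let Assumptions 1 and 2 hold and let $0<\epsilon\le\sigma$. There are $c,\delta>0$, depending only on $\epsilon,\sigma,\kappa$, such that for every $n$ the event*
$$\mathcal B_n=\Big\{\sum_{t\ge n}\eta_t\|g_t\|^2\ge\frac\delta L\Big\}\cup\Big\{\sup_{t\ge n}\mathbb E_t\|G_t\|^2>\sigma^2\Big\}$$
*satisfies $\mathbb P(\mathcal B_n\mid\mathcal F_n)\ge c$ on $\{\|g_n\|\ge\epsilon\}$.*

*Proof.* We work conditionally on $\mathcal F_n$. We may assume that $\|g_n\|\ge\epsilon$ and $\mathbb E_n\|G_n\|^2\le\sigma^2$. Put
$$a=\frac{\epsilon^2}{2\kappa\sigma^2},\qquad b=2\kappa\eta_n\sigma^2,\qquad c=\frac{a^2}{108}.$$
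The constants $C_1,C_2,C_3$ below depend only on $a$. For $t\ge n$ define
$$u_t=w_t-w_n,\qquad p_t=Lu_t-g_t,\qquad D_t=\langle p_t,u_{t+1}-u_t\rangle,\qquad\mu_t=\mathbb E_tD_t,$$
and let $A_t=\sum_{s=n}^{t-1}D_s$ and $m_t=\sum_{s=n}^{t-1}\mu_s$.

By (1), $p_t$ is a subgradient at $u_t$ of the convex function $h(u)=\frac L2\|u\|^2-F(w_n+u)$. We apply the subgradient inequality to each step, and then to the move from $u_t$ back to $0$. This gives
$$A_t\le h(u_t)-h(0)\le\langle p_t,u_t\rangle.\tag{6}$$

Let $\tau$ be the first $t\ge n$ at which $\|p_t\|\le2L\|u_t\|$ or $\mathbb E_t\|G_t\|^2>\sigma^2$. Since $u_n=0$ and $p_n=-g_n$, we have $\tau>n$. For all $t\ge n$,
$$\mu_t=-\eta_t\langle p_t,g_t\rangle=\eta_t\big(\|p_t\|^2-L\langle p_t,u_t\rangle\big).\tag{7}$$
For $n\le t<\tau$ we have $L\|u_t\|<\|p_t\|/2$, and hence $\|p_t\|\le2\|g_t\|\le2\sigma$. For these $t$,
$$\tfrac12\eta_t\|p_t\|^2\le\mu_t\le2\eta_t\|g_t\|^2\le b,\qquad\mathbb E_tD_t^2\le\eta_t^2\sigma^2\|p_t\|^2\le b\mu_t.\tag{8}$$
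Moreover, $m_{n+1}=\mu_n=\eta_n\|g_n\|^2\ge ab$. All times $t$ below are finite.

*Step 1: the descent remains positive.* We claim that, with probability at least $3c$,
$$A_t\ge m_t/4\qquad\text{for all }n<t\le\tau.\tag{9}$$
By Cauchy–Schwarz,
$$\mu_n/2\le\mathbb E_n\big[D_n\mathbf 1\{D_n\ge\mu_n/2\}\big]\le\sqrt{b\mu_n\,\mathbb P(D_n\ge\mu_n/2)}.$$
Thus $D_n\ge\mu_n/2$ with probability at least $a/4$.

Conditionally on $\mathcal F_{n+1}$, apply Lemma 7 to $(\mu_s-D_s)\mathbf 1\{s<\tau\}$, $s>n$, with $\alpha=1/(2b)$ and $\beta=ab/4$. By (8), with probability at least $a/(8+a)\ge a/9$,
$$\sum_{n<s<t}D_s\ge\frac12\sum_{n<s<t}\mu_s-\frac{\mu_n}4\qquad\text{for all }n<t\le\tau.$$
The two events together imply (9), and they occur with probability at least $a^2/36=3c$.

*Step 2: the descent is close to its compensator.* Since $m_{s+1}$ is $\mathcal F_s$-measurable,
$$R_t=\sum_{n\le s<t\wedge\tau}(D_s-\mu_s)\,m_{s+1}^{-3/4}$$
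is a martingale. By (8), the sum of its conditional variances is at most
$$b\sum_{n\le s<\tau}\mu_sm_{s+1}^{-3/2}\le b\Big(\mu_n^{-1/2}+\int_{\mu_n}^\infty x^{-3/2}dx\Big)\le3\sqrt{b/a}.$$
Summation by parts gives $|A_t-m_t|\le2m_t^{3/4}\sup_s|R_s|$ for $t\le\tau$. By Doob's maximal inequality there is $C_1$ such that, with probability at least $1-c$,
$$|A_t-m_t|\le C_1b^{1/4}m_t^{3/4}\qquad\text{for all }n<t\le\tau.\tag{10}$$

*Step 3: growth of the distance.* Let $\tau'=\tau\wedge\inf\{t>n:A_t\le0\}$. For $n<t<\tau'$, (6) gives $\langle p_t,u_t\rangle\ge A_t>0$. Cauchy–Schwarz and (7) then yield
$$\frac{-\eta_t\langle g_t,u_t\rangle}{\|u_t\|^2}=\eta_t\Big(\frac{\langle p_t,u_t\rangle}{\|u_t\|^2}-L\Big)\le\eta_t\Big(\frac{\|p_t\|^2}{\langle p_t,u_t\rangle}-L\Big)=\frac{\mu_t}{\langle p_t,u_t\rangle}\le\frac{\mu_t}{A_t}.$$
By (6) and (8), we also have
$$\frac{\eta_t^2\sigma^2}{\|u_t\|^2}\le\frac{\eta_t^2\sigma^2\|p_t\|^2}{A_t^2}\le\frac{b\mu_t}{A_t^2}.$$
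Expanding $\|u_t-\eta_tG_t\|^2$ therefore gives
$$\mathbb E_t\|u_{t+1}\|^2\le\|u_t\|^2\Big(1+\frac{2\mu_t}{A_t}+\frac{b\mu_t}{A_t^2}\Big).$$
Put $\Lambda_t=\sum_{n<s<t}(2\mu_s/A_s+b\mu_s/A_s^2)$. The process $\|u_t\|^2e^{-\Lambda_t}$, started at $n+1$ and stopped at $\tau'$, is a nonnegative supermartingale. Its initial mean is at most $\eta_n^2\sigma^2$. By the maximal inequality for such processes, with probability at least $1-c$,
$$\|u_t\|^2\le c^{-1}\eta_n^2\sigma^2e^{\Lambda_t}\qquad\text{for all }n<t\le\tau'.\tag{11}$$

*Step 4: conclusion.* With probability at least $c$, (9)–(11) all hold. We work on this event, where $\tau'=\tau$. For $n<s<\tau$, (8)–(10) give
$$\frac1{A_s}-\frac1{m_{s+1}}\le\frac{4\big(b+C_1b^{1/4}m_s^{3/4}\big)}{m_sm_{s+1}},\qquad\frac b{A_s^2}\le\frac{16b}{m_s^2}.$$
Since $m_s\ge ab$ and $m_s\le m_{s+1}\le(1+1/a)m_s$, it follows that
$$\frac2{A_s}+\frac b{A_s^2}\le\frac2{m_{s+1}}+C_2b^{1/4}m_{s+1}^{-5/4}.$$
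Multiply by $\mu_s=m_{s+1}-m_s$ and compare the sum with an integral. For $n<t\le\tau$ we obtain
$$\Lambda_t\le\int_{\mu_n}^{m_t}\Big(\frac2x+\frac{C_2b^{1/4}}{x^{5/4}}\Big)dx\le2\log\frac{m_t}{\mu_n}+C_3.$$
We insert this in (11) and use $\mu_n\ge\eta_n\epsilon^2$, so that the step size cancels. Let $K=c^{-1/2}e^{C_3/2}\sigma/\epsilon^2$. Together with (6) and (9), this gives
$$\|u_t\|\le Km_t,\qquad\|p_t\|\ge\frac{A_t}{\|u_t\|}\ge\frac1{4K}\qquad\text{for all }n<t\le\tau.$$

If $\tau=\infty$, then $\|g_t\|\ge1/(8K)$ for all $t>n$, so $\sum_{t\ge n}\eta_t\|g_t\|^2=\infty$. If $\tau<\infty$, then either $\mathbb E_\tau\|G_\tau\|^2>\sigma^2$ or
$$\frac1{4K}\le\|p_\tau\|\le2L\|u_\tau\|\le2LKm_\tau\le4LK\sum_{t\ge n}\eta_t\|g_t\|^2.$$
In every case $\mathcal B_n$ occurs, with $\delta=1/(16K^2)$. ∎

*Proof of Theorem 2.* For Part (a), inequality (1) and Assumption 1 give
$$\mathbb E_t[1+F(w_{t+1})]\le\big(1+\tfrac12LB\eta_t^2\big)(1+F(w_t))-\eta_t\|g_t\|^2.$$
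Lemma 6 yields the first two claims. Taking expectations shows that $\sup_t\mathbb EF(w_t)<\infty$, and hence $\sup_t\mathbb E\|G_t\|^2<\infty$. Thus $\mathbb E\sum_t\|w_{t+1}-w_t\|^2<\infty$, which gives the third claim.

For Part (b), let $\Omega_\sigma=\{\sup_t\mathbb E_t\|G_t\|^2\le\sigma^2\}$. Since $F(w_t)$ is a.s. bounded, the union of these events over $\sigma\in\mathbb N$ has probability one. Fix $\sigma\in\mathbb N$ and a rational $\epsilon\in(0,1]$. The events $\mathcal B_n$ of Lemma 8 decrease with $n$. By Lévy's zero–one law, a.s. for every $N$,
$$\limsup_n\mathbb P(\mathcal B_n\mid\mathcal F_n)\le\lim_n\mathbb P(\mathcal B_N\mid\mathcal F_n)=\mathbf 1_{\mathcal B_N}.$$
By Part (a), almost every outcome in $\Omega_\sigma$ lies outside some $\mathcal B_N$. For such an outcome, $\mathbb P(\mathcal B_n\mid\mathcal F_n)<c$ for all large $n$, and Lemma 8 forces $\|g_n\|<\epsilon$. Hence $g_t\to0$ a.s. The variables $\|g_t\|$ are bounded in $L^2$, so they are uniformly integrable and $\mathbb E\|g_t\|\to0$.

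For Part (c), adding (1) at two points gives $\langle G(w,z)-G(v,z),w-v\rangle\le L\|w-v\|^2$. The update map $T(w)=w-\eta_tG(w,z)$ therefore satisfies
$$\|T(w)-T(v)\|\ge(1-\eta_tL)\|w-v\|.$$
It has a Lipschitz inverse on its range, so preimages of Lebesgue null sets are null. Since $z_t$ is independent of $w_t$, induction shows that every $w_t$ has a density. Thus a.s. $F$ is differentiable at every $w_t$ and $g_t=\nabla F(w_t)$. Part (b) completes the proof. ∎

*Proof of Proposition 3.* Put $g(w)=w$ for $w\le0$ and $g(w)=w-1$ for $w>0$, so that $g(w)\in\partial F(w)$. Let $w_1=-1$ and $G_t=g(w_t)-\xi_t$. We divide time into blocks $j=1,2,\dots$ and set $\beta_j=16^{-j-1}$. Block $j$ has three phases, in which all signs are independent and uniform.

1. Take $\xi_t=0$. Use the next unused terms of $\frac12,\frac13,\dots$ as step sizes, until the product of the factors $1-\eta_t$ in this phase is below $\beta_j$.
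2. Take one step of size $\beta_j$ with $\xi_t=\pm1$.
3. Take steps of sizes $8\beta_j,8^2\beta_j,\dots,8^{j+1}\beta_j=2^{-j-1}$, with $\xi_t=\pm2\cdot\mathbf 1\{w_t>0\}$.

Both summability conditions hold. Assumption 1 holds because $G_t^2\le4F(w_t)+8$.

Suppose that block $j$ starts in $[-1,0]$. Phase 1 ends in $(-\beta_j,0]$. Phase 2 ends in $(0,\beta_j]$ if its sign is positive, and in $[-1,0]$ otherwise. In Phase 3 the interval $[-1,0]$ is invariant. A step of size $\eta$ from $w\in(0,\eta/2]$ leads to $w+\eta(1-w)\pm2\eta$. For the negative sign, this point lies in $[-\eta,0)$. For the positive sign it lies in $(0,4\eta]$, so the same analysis applies to the next step, which has size $8\eta$.

The block therefore ends in $[-1,0]$ unless all of its $j+2$ signs are positive. With probability at least $1-\sum_j2^{-j-2}=3/4$, this exception never occurs. The sign in Phase 2 is a.s. positive for infinitely many $j$, and each such block contains an iterate with $|g_t|\ge1-\beta_j$. ∎

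### B. Proof of Theorem 4

*Proof of Theorem 4.* We begin with Part (a). Let $P$ be the proximal map of the convex function $\frac L2\|\cdot\|^2-F$, and put $\Theta(s)=(L+1)P(s)-s$. The optimality condition for $P$ states that $w=P(s)$ if and only if $(L+1)w-s\in\partial F(w)$. Hence $s\mapsto(P(s),\Theta(s))$ parametrizes the graph of $\partial F$, with inverse $(w,g)\mapsto(L+1)w-g$.

The map $P$ is Lipschitz and is the gradient of a convex function [10], so its derivative is symmetric wherever it exists. Let $\mathcal S$ be the set on which $\Theta$ is not differentiable or has a singular derivative. By Rademacher's theorem and the area formula [20], $\Theta(\mathcal S)$ is a null set.

Take $v\notin\Theta(\mathcal S)$ and a critical point $w^*$ of $F-\langle v,\cdot\rangle$. Then $s^*=(L+1)w^*-v$ satisfies $\Theta(s^*)=v$, so $s^*\notin\mathcal S$. If $g+v\in\partial F(w)$ and $(w,g)\to(w^*,0)$, then $s=(L+1)w-g-v$ tends to $s^*$, and
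$$g=\Theta'(s^*)(s-s^*)+o(\|s-s^*\|),\qquad w-w^*=P'(s^*)(s-s^*)+o(\|s-s^*\|).$$
Since $\Theta'(s^*)$ is invertible, (5) holds with $M=P'(s^*)\Theta'(s^*)^{-1}$. This matrix is symmetric because its two factors are symmetric and commute.

We turn to Part (b), and translate so that $w^*=0$. Suppose first that $M$ is positive definite. If $g\in\partial F(0)$, then $\theta g\in\partial F(0)$ for all $\theta\in[0,1]$. Letting $\theta\to0$ in (5) gives $Mg=0$. Thus $\partial F(0)=\{0\}$. By local boundedness and the closed graph property, all elements of $\partial F(w)$ tend to zero as $w\to0$. Now (5) gives $g=M^{-1}w+o(\|w\|)$ uniformly over $g\in\partial F(w)$. The function $x\mapsto F(xu)$ is locally Lipschitz, and for almost every $x$ its derivative equals $\langle g,u\rangle$ for all $g\in\partial F(xu)$. Integrating over $[0,1]$ proves the expansion.

Suppose next that $Me=-\nu e$ for a unit vector $e$ and some $\nu\ge0$. By Assumption 3 there are $c_0,\sigma>0$ such that $\mathbb E_t\langle G_t,e\rangle^2\ge c_0$ and $\mathbb E_t\|G_t\|^4\le\sigma^4$ whenever $\|w_t\|\le1$. Put $K=(1+L\sigma^2/2)/c_0$, and choose $r\le1$ in (5) for $\varepsilon=1/(4K)$. In the rest of the proof, $C$ denotes deterministic constants that do not depend on time. If $\|w_t\|\le r$ and $\|g_t\|\le r$, then
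$$\|w_t\|\le C\|g_t\|,\qquad\langle w_t,e\rangle\langle g_t,e\rangle\le-\nu\langle g_t,e\rangle^2+\frac{\|g_t\|^2}{4K}\le\frac{\|g_t\|^2}{4K}.\tag{12}$$

Fix $N$. Let $\tau$ be the first $t\ge N$ with $\max\{\|w_t\|,\|g_t\|\}>r$, and let $\Gamma_N=\{\tau=\infty,\ w_t\to0\}$. By Theorem 2(b), the events $\Gamma_N$ cover $\{w_t\to0\}$ up to a null set. That theorem is needed here, because at a kink $w_t\to0$ does not by itself imply $g_t\to0$. It suffices to show that $\mathbb P(\Gamma_N)=0$.

Define
$$Z_t=F(0)-F(w_t)+K\langle w_t,e\rangle^2.$$
By (1), $Z_{t+1}\ge Z_t+D_t$, where now
$$D_t=\eta_t\big\langle g_t-2K\langle w_t,e\rangle e,\,G_t\big\rangle+\eta_t^2\Big(K\langle G_t,e\rangle^2-\frac L2\|G_t\|^2\Big).$$
Let $\mu_t=\mathbb E_tD_t$. For $N\le t<\tau$, (12) and the choice of $K$ give
$$\mu_t\ge\tfrac12\eta_t\|g_t\|^2+\eta_t^2,\qquad\mathbb E_tD_t^2\le C\big(\eta_t^2\|g_t\|^2+\eta_t^4\big)\le C_4\eta_t\mu_t\tag{13}$$
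for a constant $C_4$. Since $0\in\partial F(0)$, we also have
$$-Z_t\le\tfrac L2\|w_t\|^2\le C\|g_t\|^2.\tag{14}$$

*Claim 1: a.s. on $\Gamma_N$, $Z_n<\eta_n$ for all large $n$.* Suppose that $N\le n<\tau$ and $Z_n\ge\eta_n$. Conditionally on $\mathcal F_n$, apply Lemma 7 to $(\mu_t-D_t)\mathbf 1\{t<\tau\}$, $t\ge n$, with $\alpha=1/(C_4\kappa\eta_n)$ and $\beta=\eta_n/2$. By (13), with probability at least $c_1=1/(1+2C_4\kappa)$,
$$Z_t\ge Z_n+\sum_{s=n}^{t-1}D_s\ge\eta_n/2\qquad\text{for all }n\le t\le\tau.$$
This event is disjoint from $\Gamma_N$, on which $Z_t\to0$. Hence $\mathbb P(\Gamma_N\mid\mathcal F_n)\le1-c_1$. By Lévy's zero–one law, this conditional probability tends to one a.s. on $\Gamma_N$. The claim follows.

*Claim 2: a.s. on $\{\tau=\infty\}$, $Z_n>\eta_n$ for all large $n$.* Put $S_t=\sum_{s=N}^t(s+1)\mu_s$, which is $\mathcal F_t$-measurable. For $2N\le t<\tau$, (13) and Assumption 2 give
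$$S_t\ge\frac{\eta_t^2}{\kappa^2}\sum_{s=N}^t(s+1)\ge\frac{(t+1)^2\eta_t^2}{4\kappa^2}.\tag{15}$$
For these $t$, the conditional variance of $(t+1)(D_t-\mu_t)/S_t$ is at most
$$\frac{C_4(t+1)^2\eta_t\mu_t}{S_t^2}\le2\kappa C_4\,\frac{S_t-S_{t-1}}{S_t^{3/2}}.$$
Since $S_N\ge\eta_N^2$, the sum of these bounds is at most a deterministic constant. The martingale with these increments, stopped at $\tau$, therefore converges a.s. On $\{\tau=\infty\}$ we have $S_t\to\infty$, by (15) and $t\eta_t\to\infty$. Kronecker's lemma then gives, a.s. on this event,
$$\sum_{t=N}^T(t+1)D_t=(1+o(1))S_T.\tag{16}$$

Let $Y_t=\sup_{s\ge t}\eta_s-Z_t$, so that $Y_{t+1}\le Y_t-D_t$. By (13), (14) and $t\eta_t\to\infty$, for all large $t$,
$$Y_t\le\kappa\eta_t+C\|g_t\|^2\le C\mu_t/\eta_t\le\tfrac12(t+1)\mu_t.$$
Consequently,
$$(t+1)Y_{t+1}-tY_t\le\tfrac12(t+1)\mu_t-(t+1)D_t.$$
Summing and using (16) gives $(T+1)Y_{T+1}\le O(1)-(\frac12-o(1))S_T$, which tends to $-\infty$. Thus $Y_n<0$ for all large $n$, which proves the claim.

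The two claims contradict each other on $\Gamma_N$. Hence $\mathbb P(\Gamma_N)=0$, and Part (b) is proved.

Finally, consider Part (c). By Theorem 2(a), the iterates are a.s. bounded and their increments tend to zero, so their set of accumulation points is nonempty and connected. By Theorem 2(b) and the closed graph of $\partial F$, this set consists of critical points. These are isolated, so $w_t$ converges to one of them. There are only countably many critical points, and Part (b) gives probability zero to each one whose matrix $M$ is not positive definite. All the others are strict local minimizers. ∎

*Proof of Corollary 5.* The loss $f(w,z)+\frac\lambda2\|w-v\|^2$ is nonnegative and $(L+\lambda)$-weakly concave. By Lemma 1, Assumption 1 holds for $F_v$, since the Gaussian term only adds $\gamma^2d$ to the second moment.

In case (a), we have $\mathbb E_t[G_tG_t^\top]\succeq\gamma^2I$, and (4) bounds the fourth moments on bounded sets. Thus Assumptions 2 and 3 hold. The function $F_v$ has bounded sublevel sets. Up to a constant it equals $F+\frac\lambda2\|\cdot\|^2-\langle\lambda v,\cdot\rangle$, so Parts (a) and (c) of Theorem 4 apply for almost every $v$.

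In case (b), write $F=\min_\pi F^\pi$, where $\pi$ ranges over the finitely many assignments of pieces to data points and $F^\pi=\mathbb E_z\ell_{\pi(z)}(\cdot,z)$. Each $F_v^\pi=F^\pi+\frac\lambda2\|\cdot-v\|^2$ is $\lambda$-strongly convex and has a unique minimizer $w^\pi$. We have $g_t=\nabla F_v^{\pi_t}(w_t)$ for an assignment $\pi_t$ that is active at $w_t$. By Theorem 2(b), a.s.
$$\|w_t-w^{\pi_t}\|\le\|g_t\|/\lambda\to0.$$
There are finitely many points $w^\pi$ and the increments tend to zero, so $w_t$ converges. If $\pi$ occurs infinitely often, then the limit is $w^\pi$, and $\pi$ is active there by continuity.

The optimality condition for $w^\pi$ reads $v=w^\pi+\nabla F^\pi(w^\pi)/\lambda$. Each of the finitely many maps $w\mapsto w+\nabla F^\pi(w)/\lambda$ is Lipschitz, so it sends the nondifferentiability set of $F$ to a null set. For $v$ outside these null sets, $F_v$ is differentiable at the limit. All pieces active there then have the same gradient as $F_v^\pi$, namely zero. By strong convexity, each of them is uniquely minimized at the limit. The inactive pieces exceed the limiting value in a neighborhood, so the limit is a strict local minimizer of $F_v$. ∎

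## V. Conclusion

Under nonincreasing Robbins–Monro step sizes, the quadratic upper bound alone makes the gradients along SGD tend to zero. With a generic linear perturbation and nondegenerate noise, it also yields convergence to a strict local minimizer of a coercive objective, without definability.

Several questions remain. Our results are asymptotic, and the constant $\delta$ in Lemma 8 is exponentially small in a power of $\sigma/\epsilon$. The schedule $\eta_1/t$ is covered by Theorem 2 and Corollary 5(b), but not by Assumption 3. Proposition 3 uses time-dependent noise, so it does not decide whether the growth condition is needed under i.i.d. sampling. Losses with both upward and downward kinks, such as those of general ReLU networks, are outside our analysis.
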